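# Minimax-Optimal Logistic Bandits with Oracle Planning and Reactive Arm-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-pass estimators have made learning in Logistic Bandits cheap. Planning remains expensive: once the arm-sets react to what the agent has played, known efficient algorithms either enumerate the arms or lose a factor $\sqrt d$ in regret, even with linear rewards. We show that this loss can be avoided. We introduce an estimator that is as accurate as fresh data, up to logarithms, in every norm of an adaptively chosen sequence. It yields a one-pass algorithm that makes logarithmically many calls per round, amortized, to a linear optimization oracle. With at most $K\le\infty$ arms per round, its leading regret term is $\tilde O\big(\sqrt{d\min\{d,\log K\}\sum_t\dot\mu(a_{\star,t}^\top\theta_\star)}\big)$ against any environment that knows $\theta_\star$ and observes all past actions. For Linear Bandits it attains the minimax rate of oblivious arm-sets. The environment may also observe all rewards but a random fraction $q$, at the price of a factor $q^{-1/2}$. In the linear model we prove that this price is optimal up to logarithms, for $1/d\le q\le1$, among agents that make polynomially many oracle calls to the current arm-set.

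## 1 INTRODUCTION

**Logistic Bandit.** In a Logistic Bandit an agent selects feature vectors and receives binary rewards whose log-odds are linear in an unknown $\theta_\star\in\mathbb R^d$. Faury et al. (2020) and Abeille et al. (2021) identified the optimal leading term of the regret, $d\sqrt{T\dot\mu(a_\star^\top\theta_\star)}$. Faury et al. (2022) asked whether it can be reached cheaply. They separated the cost of *learning* from the cost of *planning*, and gave an online estimator, ECOLog, that preserves the optimal rate.

**Limitations.** Their optimal planner scans the whole arm-set. This is out of reach for slates, paths or matchings, where only linear optimization is tractable. For such sets they propose Thompson Sampling, which multiplies the regret by $\sqrt d$. The same factor is a long-standing obstacle for Linear Bandits (Dani et al., 2008; Agrawal and Goyal, 2013).

The difficulty is greatest when the available arms depend on past decisions, as they do under impression budgets, frequency caps or limited stock. Actions reveal the agent's estimate, and later arm-sets can then align with its error.

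**Main Contributions.** We give **(1)** a one-pass estimator that withstands this feedback. It keeps $O(\log d)$ regressions on disjoint data, each of which repairs the overfitting of the previous one. It leads to **(2)** an oracle-efficient algorithm with the optimal leading regret against every environment that reacts to actions. With $K$ arms per round the same algorithm attains $\tilde O(\sqrt{dT\log K})$, which to our knowledge was not known for such environments at any computational cost. Finally, **(3)** we determine the cost of letting the environment observe rewards. Table 1 compares these results with earlier ones.

**Organization.** Section 2 defines the problem and reviews earlier work. Section 3 presents the algorithm, its guarantees and the idea of the proof. Section 4 treats environments that observe rewards. Complete proofs are in the appendix.

## 2 PRELIMINARIES

### 2.1 The Learning Problem

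**Setting.** In each round $t\le T$ the agent receives a nonempty compact arm-set $\mathcal A_t\subset\mathbb R^d$, plays $a_t\in\mathcal A_t$, and observes
$$r_{t+1}\sim\mathrm{Bernoulli}\big(\mu(a_t^\top\theta_\star)\big),\qquad \mu(z)=(1+e^{-z})^{-1}.$$
With $a_{\star,t}\in\arg\max_{a\in\mathcal A_t}a^\top\theta_\star$, the regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[\mu(a_{\star,t}^\top\theta_\star)-\mu(a_t^\top\theta_\star)\big].$$
We also treat the *linear model*. There $\mu$ is the identity, and $r_{t+1}-a_t^\top\theta_\star$ is fresh, centered, 1-sub-Gaussian noise whose law depends only on $(t,a_t)$.

**Assumption 1 (Boundedness).** All arms satisfy $\|a\|\le1$, and $\|\theta_\star\|\le S$. The agent knows $S\ge1$ and $T\ge2$.

**Environments.** An environment is *reactive* if $\mathcal A_t$ is an arbitrary function of $\theta_\star$, of $a_1,\dots,a_{t-1}$ and of the environment's own randomness. It may be designed with full knowledge of the algorithm. It learns about rewards only through the actions, a restriction that Section 4 relaxes.

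Each $\mathcal A_t$ comes with an *oracle*, a fixed map sending $v$ to a maximizer of $a^\top v$ over $\mathcal A_t$. Oracle calls are internal computations of the agent and are not observed.

**Reward Sensitivity.** In the logistic model we write $\kappa=1/\dot\mu(S)$ and $\Gamma_T=\sum_{t\le T}\dot\mu(a_{\star,t}^\top\theta_\star)$.

**Additional Notations.** The letters $C,c$ denote positive universal constants, and $\|x\|_{\mathbf W}^2=x^\top\mathbf Wx$. Let $K\le\infty$ bound every $|\mathcal A_t|$; the agent need not know it. For a failure level $\delta\in(0,1)$ and a large universal constant $C_L$, put
$$L=\lceil C_L\log(2dST/\delta)\rceil,\quad m=\max\{1,\lceil\log_2d\rceil\},\quad M=m+1,\quad \chi=2\min\{d,\log K\}+4L.$$
Thus $d\le2^m\le2d$.

### 2.2 Previous Work, Limitations and Remaining Challenges

| Algorithm | Model | Arm-sets | Leading regret, up to logs | Planning |
|---|---|---|---|---|
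| ada-OFU-ECOLog (Faury et al., 2022) | logistic | arbitrary | $Sd\sqrt{\Gamma_T}$ | enumeration |
| Perneczky et al. (2026) | logistic | fixed | $d^{3/2}\sqrt{\Gamma_T}$ | oracle |
| Agrawal and Goyal (2013) | linear | arbitrary | $d\sqrt{T\min\{d,\log K\}}$ | oracle |
| Li et al. (2019) | linear | oblivious | $\sqrt{dT\log K}$ | enumeration |
| Jin (2026), $K\ge d$ | linear | arbitrary | $d^{3/4}(\log K)^{1/4}\sqrt T$ | not known to be efficient |
| **ChainLog** | logistic | reactive | $\sqrt{d\,\Gamma_T\min\{d,\log K\}}$ | oracle |
| **ChainLog** | linear | reactive | $\sqrt{dT\min\{d,\log K\}}$ | oracle |

*Table 1. "Arbitrary" arm-sets may depend on all past rewards.*

**Efficient Learning.** ECOLog was followed by cheaper and more general one-pass estimators (Zhang and Sugiyama, 2023; Zhang et al., 2025). They provide confidence ellipsoids, and optimism over an ellipsoid is NP-hard even on polytopes (Dani et al., 2008).

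**Efficient Planning.** For changing arm-sets, Thompson Sampling (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017) and spanner methods (Zhu et al., 2022) give $\tilde O(d^{3/2}\sqrt T)$. Hamidi and Bayati (2020) showed that Thompson Sampling needs the inflation responsible for the extra $\sqrt d$. Perneczky et al. (2026) identified a flaw in the analysis of TS-ECOLog and recovered its rate after a warm-up. Gopalan (2027) obtains the rate $d\sqrt T$ with one oracle call per round for Linear Bandits on a compact arm-set. We know of no such result for reactive arm-sets.

**Few Arms.** The rate $\tilde O(\sqrt{dT})$ comes from the layering technique of Auer (2002); see Chu et al. (2011), Li et al. (2019) and, for logistic rewards, Bae and Lee (2026). It needs arm-sets that are independent of the noise, and reacting to actions destroys this independence. For arbitrary adaptive arm-sets and polynomial $K\ge d$, Jin (2026) proved that the minimax rate is $d^{3/4}\sqrt T$ up to logarithms.

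**Challenges.** On an arm chosen independently of the noise, least squares errs by about one standard deviation. On an arm chosen by someone who knows both the estimate and $\theta_\star$, it can err by $\sqrt d$ standard deviations. Held-out data can detect this, but acting on the detection exposes the held-out data too.

This is the problem of adaptive data analysis, from which we borrow two ideas. One is to update a public hypothesis only when private data contradict it (Hardt and Rothblum, 2010). The other is to bound overfitting by the description length of those updates (Dwork et al., 2015; Blum and Hardt, 2015). Used with a single holdout, they lose a power of $d$. Our new ingredients are a chain of holdouts with geometric weights, and a way to compress an arm using only the oracle.

## 3 MAIN RESULTS

ChainLog maintains *levels* $i=0,\dots,m$, each with an estimate $\theta^i$ and a matrix $\mathbf W_i$. To *feed* a triple $(a,w,y)$ to level $i$ is to take a weighted least-squares step:
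$$\mathbf W_i\leftarrow\mathbf W_i+waa^\top,\qquad\text{then}\qquad\theta^i\leftarrow\theta^i+w(y-a^\top\theta^i)\mathbf W_i^{-1}a.$$
Throughout, $\mathbf P=\sum_i\mathbf W_i^{-1}$ and $\mathbf R$ is its Cholesky factor, so $\mathbf P=\mathbf R\mathbf R^\top$. For large universal constants $G\ge15$ and $C_\tau$, set
$$\lambda=3GM\sqrt L,\qquad\sigma=2M\lambda,\qquad\tau^{-2}=C_\tau M^2d^3L^3,\qquad w_{\rm c}=(200\kappa S^2dL)^{-1}.$$

**Algorithm 1: ChainLog.** Initialize $\theta^i=0$ and $\mathbf W_i=S^{-2}\mathbf I$ for all $i$. In round $t$:

1. *Plan.* Let $\hat a$ be the oracle's answer at $\theta^0$. Define
$$\Delta(a)=(\hat a-a)^\top\theta^0,\qquad J(v)=\max_{a\in\mathcal A_t}(a-\hat a)^\top(\theta^0+v).$$
Draw $g_1,\dots,g_{4L}\sim\mathcal N(0,\mathbf I)$, and let $v$ maximize $J$ among the vectors $\pm\sigma\mathbf Rg_k$. Let $\tilde a$ be the oracle's answer at $\theta^0+v$, and put $s=J(v)+1/T$. This implicitly defines
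$$H=\mathrm{conv}\Big\{\pm\frac{\sigma\mathbf R^\top(a-\hat a)}{2(s+\Delta(a))}:a\in\mathcal A_t\Big\},\qquad h(z)=\max_{u\in H}u^\top z.$$
2. *Check.* For $i=0,\dots,m-1$: if $h\big(\mathbf R^{-1}(\theta^{i+1}-\theta^i)\big)>\lambda$, pair $i$ raises an *alarm*. In that case run Reconcile($i$) and return to Step 1.
3. *Play.* Let $a_t$ be whichever of $\hat a,\tilde a$ has the larger $\mathbf P$-norm.
4. *Learn.* Form $(a_t,w_t,y_t)$ and feed it as described in Section 3.2.

**Procedure 1: Reconcile($i$).** Let $v=\mathbf R^{-1}(\theta^{i+1}-\theta^i)$, and let $u\in H$ satisfy $u^\top v>\lambda$. Put $u_0=0$. For $k=1,\dots,m$:

1. Set $\rho=2^kL$ and $z_k=\rho u+\zeta_k$, with a fresh $\zeta_k\sim\mathcal N(0,\mathbf I)$.
2. Using only $z_k$ and $H$, compute an approximate projection $u_k\in H$ of $z_k/\rho$ (Lemma 9).
3. Let $p=u_k-u_{k-1}$. If $p^\top v>G\sqrt\rho\,\|p\|$, make the following *transfer of cost* $\rho$ and return:
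$$x=G\sqrt\rho\,\mathbf R^{-\top}p/\|p\|,\qquad\theta^i\leftarrow\theta^i+\mathbf W_i^{-1}x,\qquad\theta^{i+1}\leftarrow\theta^{i+1}-\tfrac12\mathbf W_{i+1}^{-1}x.$$

If a call ends without a transfer, or after $2^m$ transfers in total, the agent *aborts* and plays arbitrarily from then on. We show that this is unlikely.

The set $H$ is never formed. For every $\eta>0$,
$$h(z)>\eta\iff\max_\pm J\big(\pm\sigma\mathbf Rz/(2\eta)\big)>s.\tag{1}$$
Two oracle calls decide this. When it holds, they also supply $u\in H$ with $u^\top z>\eta$.

### 3.1 Statistical and Computational Efficiency

**Theorem 1 (Logistic Regret).** Against any reactive environment, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le CM^3L\sqrt{d\,\chi\,\Gamma_T}+C\kappa S^2M^4d^5L^5.$$

The leading term is $\tilde O(d\sqrt{\Gamma_T})$ and depends only logarithmically on $S$. It matches the lower bound that Abeille et al. (2021) prove for a fixed arm-set. The second-order term is linear in $\kappa$, but its power of $d$ is larger than the $d^2$ of Faury et al. (2022).

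**Theorem 2 (Linear Regret).** In the linear model, against any reactive environment, with probability at least $1-\delta$,
$$\mathrm{Regret}(T)\le CM^3L\sqrt{d\,\chi\,T}+CSM^2dL.$$

Up to logarithms, the leading term matches the lower bounds for oblivious arm-sets (Dani et al., 2008; Li et al., 2019). Reacting to actions therefore has no polynomial cost in regret, even for an oracle-efficient agent.

**Proposition 1 (Computational Cost).** ChainLog stores $O(Md^2)$ numbers and never revisits an arm-set. On the event of Theorem 1 or 2, it makes $O((T+dL)L)$ oracle calls and $O((T+dL)Ld^2)$ arithmetic operations in total. In the logistic model it also computes at most $C\kappa S^2M^4d^5L^5$ projections onto a ball in a quadratic norm.

### 3.2 Learning without a Warm-Up

In the linear model every round is *fine*, with $w_t=1$ and $y_t=r_{t+1}$. In the logistic model a round is fine if $\|a_t\|_{\mathbf P}\le\tau$, and then
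$$w_t=\dot\mu(a_t^\top\theta^0),\qquad y_t=a_t^\top\theta^0+\big(r_{t+1}-\mu(a_t^\top\theta^0)\big)/w_t.$$
A fine round is fed to one level only, the first that maximizes $\|a_t\|_{\mathbf W_i^{-1}}$.

The other rounds are *coarse*. As in the rejection rule of ada-OFU-ECOLog, their rewards go to a separate estimate $\phi$. We feed $(a_t,w_t,y_t)=(a_t,w_{\rm c},a_t^\top\phi)$ to all levels. We then take an online Newton step with local curvature, in the spirit of Zhang and Sugiyama (2023):
$$\mathbf U\leftarrow\mathbf U+\dot\mu(a_t^\top\phi)a_ta_t^\top,\qquad\phi\leftarrow\Pi_{\mathbf U}\Big(\phi-\gamma\big(\mu(a_t^\top\phi)-r_{t+1}\big)\mathbf U^{-1}a_t\Big).$$
Here $\gamma=1+2S$, and $\Pi_{\mathbf U}$ projects onto the ball of radius $S$ in the $\mathbf U$-norm. Initially $\phi=0$ and $\mathbf U=16\gamma\mathbf I$.

### 3.3 A Reusable Estimator

Step 1 scales the seminorm $h$ so that, with high probability, $\mathbb E\,h(g)\le1$ for standard Gaussian $g$. An estimate built from fresh data would thus have error of order one in $h(\mathbf R^{-1}\cdot)$. The estimate $\theta^0$ does nearly as well.

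**Proposition 2 (Confidence Set).** With probability at least $1-\delta$, the agent never aborts, and whenever it reaches Step 3,
$$h\big(\mathbf R^{-1}(\theta_\star-\theta^0)\big)\le M\lambda=O(M^2\sqrt L).$$

**Proof Sketch.** Let $B_i$ be the total cost of the transfers on pair $i$, and let $\Phi=\sum_i2^iB_i$. Consider the potential $\sum_j2^j\|\theta^j-\theta_\star\|^2_{\mathbf W_j}$. The unknown $\theta_\star$ cancels when we compute the effect of a transfer, and the transfers together lower the potential by at least $G^2\Phi$.

Lowering the error of a level by transfers requires information about its noise. Level $j\ge1$ influences the rest of the run only through alarms, stopping decisions and the blurred vectors $z_k$. These carry $O(B_{j-1}+B_j)$ nats. We show that transfers can therefore lower its squared error by only $O(B_{j-1}+B_j+L)$. Level $0$ is fully exposed, but it has only $O(dL)$ squared error to lose. Hence
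$$G^2\Phi\le C\Phi+C2^mL.$$
For large $G$ this forces $\Phi<2^mL$, which leaves no room for a transfer on the last pair. Level $m$ then reveals essentially nothing and behaves like fresh data. The checks keep $\theta^0$ within $m\lambda$ of it.

Procedure 1 is needed because the witness $u$ could reveal all of $\theta^{i+1}$. Blurring and projecting gives approximations of $u$ at successive scales, as in Dudley's chaining. At some scale, the increment yields more progress than the information it reveals.

**Remark (Adaptive Data Analysis).** The proof still applies if the environment sees $\theta^0$, or supplies any symmetric convex $H$ that is calibrated in the sense of Appendix C. Take $H$ to be a segment, and give each level a share of a Gaussian sample with identity covariance. Then $T$ adaptive linear queries about the mean are all answered within $O(M^3\sqrt L)$ standard errors. The usual guarantee for noise addition is of order $T^{1/4}$ standard errors (Russo and Zou, 2016). The lower bounds of Steinke and Ullman (2015) use nonlinear queries and do not apply here.

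### 3.4 Exploration Strategy

Since $M\lambda=\sigma/2$, Proposition 2 says that
$$|(a-\hat a)^\top(\theta_\star-\theta^0)|\le s+\Delta(a)\qquad\text{for all }a\in\mathcal A_t.\tag{2}$$
In particular, no arm beats $\hat a$ by more than $s$, including arms the oracle never returned. The quantity $s$ is a Thompson Sampling bonus with polylogarithmic inflation $\sigma$, where the classical analysis needs inflation $\sqrt d$.

## 4 DISCLOSING REWARDS

**Practical Limitations.** Arm-sets may also depend on outcomes, for instance through budgets charged per click. Suppose that after each action an independent coin *seals* the reward with probability $q$ and otherwise *discloses* it. The agent sees every coin and every reward. A *$q$-sealed* environment sees $\theta_\star$, the actions, the coins and the disclosed rewards. The case $q=1$ is the reactive one, and $q=0$ is the adversary of Agrawal and Goyal (2013).

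### 4.1 Learning from Sealed Rounds

We run ChainLog and skip Step 4 whenever the reward is disclosed.

**Theorem 3.** Against any $q$-sealed environment with $q>0$, Theorems 1 and 2 hold with their first terms multiplied by $q^{-1/2}$ and their second terms by $q^{-1}$.

Sealing any constant fraction of the rewards therefore preserves the optimal rate.

### 4.2 A Matching Lower Bound

**Theorem 4.** Consider the linear model with standard Gaussian noise and $S=1$. Let $T\ge d^3$, $Q\ge1$ and $q'=q+\log(2QT)/d\le c$. Suppose the agent accesses each $\mathcal A_t$ only during round $t$, through at most $Q$ oracle calls. Then for some $\theta_\star$ and some $q$-sealed environment,
$$\mathbb E\,\mathrm{Regret}(T)\ge c\,d\sqrt{T/q'}.$$

For larger $q'$ the classical bound $c\,d\sqrt T$ applies. For $q<1/d$, Thompson Sampling gives $\tilde O(d^{3/2}\sqrt T)$. So for agents that make polynomially many calls to the current oracle, and $T\ge d^3$, the minimax regret is
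$$\tilde\Theta\Big(d\sqrt{T/(q+1/d)}\Big)\qquad\text{for every }q\in[0,1].$$
We prove the lower bound for the linear model only. It does not cover agents that query past arm-sets.

# Supplementary Material

## ORGANIZATION OF THE APPENDIX

- Appendix A fixes conventions and basic inequalities.
- Appendix B controls the coarse rounds.
- Appendix C proves Proposition 2.
- Appendix D proves Theorems 1–4.
- Appendix E implements the projection and proves Proposition 1.
- Appendix F states two published results used in Appendix C.

## A PRELIMINARIES

### A.1 Notations

The upper bounds are proved for any $q\in(0,1]$. In Appendices A–C, sums over rounds include sealed rounds only.

A *pass* is one execution of Steps 1 and 2. There are at most $T+2d$ passes. An event is *likely* if it fails with probability at most $\mathrm{poly}(d,T,L)\,e^{-L}$. We intersect polynomially many likely events, so a large enough $C_L$ makes the total failure probability at most $\delta$. It also ensures that $L\ge36$, that $\log(1+TS^2)\le L$, and that at most $e^L/2$ checks are made. The constant $G$ is fixed before $C_\tau$.

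Decompose the residual as
$$w_t(y_t-a_t^\top\theta_\star)=\varepsilon_t+\xi_t.$$
In a fine round, $\varepsilon_t$ is the centered reward. In a coarse round, $\varepsilon_t=0$. We call $\Xi=\sum_t\xi_t^2/w_t$ the *accumulated bias*; it vanishes in the linear model. Feeding round $t$ to level $j$ adds $a_t(\varepsilon_t+\xi_t)$ to $\mathbf W_j(\theta^j-\theta_\star)$.

### A.2 Useful Inequalities and Self-Concordant Control

The logistic function satisfies (Faury et al., 2022, Appendix A)
$$\dot\mu(y)\le\dot\mu(x)e^{|x-y|},\qquad\frac{\mu(x)-\mu(y)}{x-y}\ge\frac{\dot\mu(x)}{1+|x-y|}.\tag{3}$$
In a fine logistic round, $\xi_t$ is a first-order Taylor remainder of $\mu$. By (3),
$$|\xi_t|\le w_t\big(a_t^\top(\theta^0-\theta_\star)\big)^2\qquad\text{whenever }|a_t^\top(\theta^0-\theta_\star)|\le1.\tag{4}$$

Let $\bar\varepsilon_t=\varepsilon_t\mathbb 1\{|a_t^\top(\theta^0-\theta_\star)|\le1\}$ in the logistic model, and $\bar\varepsilon_t=\varepsilon_t$ in the linear model. A centered variable with $|\varepsilon|\le1$ satisfies $\log\mathbb Ee^{x\varepsilon}\le(e-2)x^2\mathrm{Var}(\varepsilon)$ for $|x|\le1$. With (3), this gives
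$$\log\mathbb E_te^{x\bar\varepsilon_t}\le2w_tx^2\qquad\text{for }|x|\le1,\text{ and for all }x\text{ in the linear model.}\tag{5}$$
Here $\mathbb E_t$ integrates over the reward of round $t$ only.

By Ville's inequality, if adapted variables $X_t$ satisfy $\mathbb E[e^{X_t}\mid\text{past}]\le1$, it is likely that all their partial sums are at most $L$. For $X_t\in[0,1]$ with conditional means $\bar X_t$, it is therefore likely that
$$\textstyle\sum X_t\le2\sum\bar X_t+L\qquad\text{and}\qquad\sum\bar X_t\le2\sum X_t+2L.\tag{6}$$

**Lemma 1 (Elliptical Potential).** With $\mathbf P$ taken at Step 3 of round $t$,
$$\sum_t\min\{1,w_t\|a_t\|_{\mathbf P}^2\}\le2M^2dL.$$

*Proof.* Each round is fed to a level $i$ with $\|a_t\|^2_{\mathbf P}\le M\|a_t\|^2_{\mathbf W_i^{-1}}$. Since $\min\{1,x\}\le2\log(1+x)$, its term is at most $2M$ times the increase of $\log\det\mathbf W_i$. Each of the $M$ log-determinants increases by at most $d\log(1+TS^2)\le dL$. ∎

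## B COARSE ROUNDS

**Lemma 2.** It is likely that the coarse rounds contribute at most $1$ to $\Xi$.

*Proof.* In a coarse round write
$$z=a_t^\top\phi,\quad z_\star=a_t^\top\theta_\star,\quad x=z-z_\star,\quad\nu=r_{t+1}-\mu(z_\star),\quad D=(\mu(z)-\mu(z_\star))x.$$
Since $|z|,|z_\star|\le S$, we have $D\ge x^2/\kappa$. By (3), $\gamma D\ge\max\{\dot\mu(z),\dot\mu(z_\star)\}x^2$.

Let $n=\|a_t\|^2_{\mathbf U^{-1}}\le1/(16\gamma)$, computed after the update of $\mathbf U$, and let $X=\gamma(\mu(z)-r_{t+1})^2n\in[0,1]$. The projection is non-expansive, so $\|\phi-\theta_\star\|^2_{\mathbf U}$ increases by at most
$$\dot\mu(z)x^2-2\gamma(D-\nu x)+\gamma X\le\gamma(-D+2\nu x+X).$$
It starts at no more than $16\gamma S^2$ and stays nonnegative. Hence
$$\textstyle\sum D\le16S^2+2\sum\nu x+\sum X.$$

For the first sum, $\log\mathbb E_te^{\nu x/(8\gamma)}\le D/(64\gamma)$. So it is likely that $\sum\nu x\le\frac18\sum D+8\gamma L$.

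For the second, $|\mu(z)-\mu(z_\star)|$ is at most $2\dot\mu(z)$ if $|x|\le1$, and at most $D$ otherwise. Thus
$$\mathbb E_t(\mu(z)-r_{t+1})^2\le\dot\mu(z)+2|\mu(z)-\mu(z_\star)|\le5\dot\mu(z)+2D.$$
Also $\sum\dot\mu(z)n\le dL$, by comparison with $\log\det\mathbf U$. By (6), it is likely that $\sum X\le10\gamma dL+\frac14\sum D+L$.

Together these give $\sum D\le32S^2+54\gamma dL\le200S^2dL$. The contribution to $\Xi$ is $w_{\rm c}\sum x^2\le w_{\rm c}\kappa\sum D\le1$. ∎

## C CONCENTRATION AND CONFIDENCE SETS

### C.1 Calibration and Chaining

Call $H$ *calibrated* if $\|u\|\le1/2$ for all $u\in H$, and $\mathbb E\,h(g)\le1$ for $g\sim\mathcal N(0,\mathbf I)$.

**Lemma 3.** It is likely that $H$ is calibrated in every pass.

*Proof.* The number $s$ exceeds the maximum of $4L$ independent copies of $\max_\pm J(\pm\sigma\mathbf Rg)$. So it exceeds their $3/4$-quantile, except with probability $(3/4)^{4L}\le e^{-L}$. By (1), we then have $\mathbb P_g(h(g)\le1/2)\ge3/4$.

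Since $h(g)\ge|u^\top g|$, this forces $\|u\|\le1/2$ on $H$. Hence $h$ is $\frac12$-Lipschitz, and $\mathrm{Var}\,h(g)\le1/4$ by the Gaussian Poincaré inequality. A mean exceeds a median by at most one standard deviation, so $\mathbb E\,h(g)\le1$. ∎

**Lemma 4.** It is likely that every call of Reconcile in which $H$ is calibrated and $\|v\|\le32\sqrt{2^mL}$ makes a transfer.

*Proof.* By Gaussian concentration, it is likely that $h(\zeta_k)\le1+\sqrt L$ in all such calls. Lemma 9 then gives
$$\rho^2\|u_k-u\|^2=\|z_k-\rho u_k\|^2-\|z_k-\rho u\|^2+2\rho\,\zeta_k^\top(u_k-u)\le6\rho+4\rho\,h(\zeta_k)\le\rho L.$$
So $\|u_k-u\|\le2^{-k/2}$. This also holds for $k=0$, whence $\|u_k-u_{k-1}\|\le3\cdot2^{-k/2}$.

If no transfer occurs, then $(u_k-u_{k-1})^\top v\le3G\sqrt L$ for every $k$. Therefore
$$\lambda<u^\top v\le3Gm\sqrt L+2^{-m/2}\|v\|\le3GM\sqrt L=\lambda,$$
a contradiction. ∎

### C.2 Information Revealed by a Level

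We generate rewards from a table of independent uniform variables. It has one row per round, one column $U_j$ per level, and one further column. A sealed fine round that is fed to level $j$ obtains its reward from its entry of $U_j$, by the quantile transform. All other rounds use the further column. The column is chosen before the reward is seen, so this reproduces the law of the run.

Fix $j\ge1$. The *messages* of level $j$ are the following outputs of pairs $j-1$ and $j$ (only pair $m-1$ when $j=m$):

- the outcome of each check;
- the vectors $z_k$;
- each decision to transfer or continue.

Let $\omega$ collect all randomness except $U_j$ and the $\zeta_k$ drawn for those pairs. The *transcript* $\mathcal T$ consists of $\omega$ and the messages.

By induction over the steps, the transcript determines the arm-sets, actions, weights, matrices, sets $H$, transfer vectors $x$, and every $\theta^i$ with $i\ne j$. Indeed, $\theta^j$ is read only to produce messages, and the environment never sees a reward generated from $U_j$.

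Let $B_i(n)$ be the total cost on pair $i$ among the first $n$ transfers, with $B_m(n)=0$.

**Lemma 5.** Let $F\ge0$ satisfy $\mathbb E\,F(\mathsf t,U_j)\le1$ for every fixed transcript $\mathsf t$.

(i) Stop the run right after the $n$-th transfer. Let $E$ be the event that this transfer takes place and that all sets $H$ up to it are calibrated. Then
$$\mathbb E\big[\mathbb 1_E\,F(\mathcal T,U_j)\,e^{-3(B_{j-1}(n)+B_j(n))}\big]\le2.$$

(ii) For $j=m$ and the complete run, let $E$ be the event that pair $m-1$ raises no alarm. Then $\mathbb E[\mathbb 1_EF(\mathcal T,U_m)]\le2$.

*Proof.* Condition on $\omega$. We define a reference law $\pi$ for the messages that does not depend on $U_j$. Each check raises an alarm with probability $e^{-L}$. Each decision is a fair coin. Each $z_k$ has density
$$\sup_{u'\in H}\varphi(z-\rho u')\big/Z,$$
where $\varphi$ is the standard Gaussian density and $Z$ normalizes. For calibrated $H$, Lemma 10 gives $Z\le e^\rho$.

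Under the true law, given $U_j$ and the earlier messages, checks and decisions are deterministic. The vector $z_k$ has density $\varphi(z-\rho u)$ for some $u\in H$. Let $p(\cdot\mid U_j)$ be the resulting density of the message sequence. We bound $p/\pi$ on $E$.

Checks without an alarm contribute at most $(1-e^{-L})^{-e^L/2}\le2$ in total. A call that transfers at scale $k$, with $\rho=2^kL$, contributes together with its alarm at most
$$e^L\cdot2^k\cdot\exp\Big(\sum_{k'=1}^k2^{k'}L\Big)\le e^{3\rho}.$$
In case (i), every call ends in a transfer, since the agent would otherwise have aborted. So on $E$,
$$p(\cdot\mid U_j)\le2e^{3(B_{j-1}(n)+B_j(n))}\pi.$$
Both $E$ and the costs are functions of the transcript. By Fubini's theorem, the expectation in (i) is at most $2\int\mathbb E\,F(\mathsf t,U_j)\,\pi(d\mathsf t)\le2$. In case (ii), only the factor $2$ is present. ∎

### C.3 Effect of Transfers and Observations

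Call an initial segment of the run *regular* if three conditions hold:

- all its sets $H$ are calibrated;
- $\Xi\le2$;
- in the logistic model, $|a_t^\top(\theta^j-\theta_\star)|\le1$ for every $j$ just before each of its fine rounds is fed.

On a regular segment, $\bar\varepsilon_t=\varepsilon_t$. Let $D_j(n)$ be the net decrease of $\|\theta^j-\theta_\star\|^2_{\mathbf W_j}$ summed over the first $n$ transfers.

**Lemma 6 (Transfers).** It is likely that for all $j\ge1$, and all $n$ such that the run is regular through the $n$-th transfer,
$$D_j(n)\le48\big(B_{j-1}(n)+B_j(n)\big)+17L.$$

*Proof.* Sums over $t$ range over the rounds fed to level $j$. Let $\mathbf W_{(l)}$ be the matrix of level $j$ at transfer $l$, and let $v_l$ be the change in $\theta^j$, possibly zero. Just before transfer $l$,
$$\mathbf W_{(l)}(\theta^j-\theta_\star)=-\frac{\theta_\star}{S^2}+\sum_{t\text{ before }l}a_t(\varepsilon_t+\xi_t)+\sum_{l'<l}\mathbf W_{(l')}v_{l'}.$$
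The decrease at this transfer is $-2v_l^\top\mathbf W_{(l)}(\theta^j-\theta_\star)-\|v_l\|^2_{\mathbf W_{(l)}}$.

Put $\bar v=\sum_{l\le n}v_l$ and $f_t=a_t^\top\sum_{l\le n,\ l\text{ after }t}v_l$. Expanding the matrices gives
$$\sum_{l,l'\le n}v_l^\top\mathbf W_{(\min\{l,l'\})}v_{l'}=\frac{\|\bar v\|^2}{S^2}+\sum_tw_tf_t^2.$$
Summing the decreases, we obtain
$$D_j(n)=\frac{2\bar v^\top\theta_\star-\|\bar v\|^2}{S^2}-\sum_t\big[2(\varepsilon_t+\xi_t)f_t+w_tf_t^2\big]\le1+2\Xi-\sum_t\Big[2\varepsilon_tf_t+\frac{w_tf_t^2}2\Big].\tag{7}$$

The $f_t$ are functions of the transcript. Each $v_l$ has $\mathbf W_{(l)}$-norm at most $G\sqrt{2^mL}$, and $n\le2^m$. So in a fine logistic round,
$$|f_t|\le\tau\,2^mG\sqrt{2^mL}\le1$$
by the choice of $C_\tau$. Define
$$F=\exp\Big(-\frac1{16}\sum_t\Big[2\bar\varepsilon_tf_t+\frac{w_tf_t^2}2\Big]\Big).$$
For a fixed transcript, the $\bar\varepsilon_t$ are functions of distinct entries of $U_j$. Hence (5) gives $\mathbb E\,F(\mathsf t,U_j)\le1$.

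By Lemma 5(i) and Markov's inequality, it is likely that $\log F\le3(B_{j-1}(n)+B_j(n))+L$ on $E$. Insert this in (7), use $\Xi\le2$, and take a union bound over $j$ and $n$. ∎

**Lemma 7 (Observations).** The following is likely for every level $j\ge0$ and every regular segment. The initial value of $\|\theta^j-\theta_\star\|^2_{\mathbf W_j}$, plus its net increase over all feeding steps, is at most $33dL$.

*Proof.* The initial value is at most $1$. Just before round $t$ is fed, let $p=a_t^\top(\theta^j-\theta_\star)$ and $n=\|a_t\|^2_{\mathbf W_j^{-1}}$. Put $p_t=p/(1+w_tn)$ and $n_t=n/(1+w_tn)$. By the Sherman–Morrison formula, the increase equals
$$\frac{2(\varepsilon_t+\xi_t)p-w_tp^2+(\varepsilon_t+\xi_t)^2n}{1+w_tn}\le\Big(2\varepsilon_tp_t-\frac{w_tp_t^2}2\Big)+2\varepsilon_t^2n_t+\frac{4\xi_t^2}{w_t}.$$

Replace $\varepsilon_t$ by $\bar\varepsilon_t$ and, in the logistic model, $p_t$ by $p_t\mathbb 1\{|p_t|\le1\}$. This changes nothing on a regular segment. By (5) and Ville's inequality, it is likely that the first terms sum to at most $16L$ at all times.

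Next, $\log\mathbb E_t\exp(\bar\varepsilon_t^2n_t/4)\le w_tn_t$. In the logistic model this holds because $\bar\varepsilon_t^2n_t\in[0,1]$ has mean at most $e\,w_tn_t$. In the linear model, $n_t\le1$ and the expectation is at most $(1-n_t/2)^{-1/2}$. Since $\sum w_tn_t\le dL$, it is likely that the second terms sum to at most $16dL$.

The third terms sum to at most $8$. Finally, $9+16L+16dL\le33dL$. ∎

### C.4 The Last Level Is Never Moved

**Lemma 8.** On the events of Lemmas 2–4, 6 and 7, the whole run is regular and the agent never aborts. Moreover $\Phi=\sum_i2^iB_i<2^mL$, and pair $m-1$ raises no alarm.

*Proof.* Let $\beta=256\cdot2^mL$. We show by induction over feeding steps and transfers that
$$\|\theta^j-\theta_\star\|^2_{\mathbf W_j}\le\beta\quad\text{for all }j,\qquad\text{and}\qquad\Phi<2^mL.\tag{8}$$
This holds initially. Suppose it has held up to a given step.

*Regularity.* In every fine logistic round up to and including this step, $|a_t^\top(\theta^j-\theta_\star)|\le\tau\sqrt\beta\le1$. By (4) and Lemma 1, these rounds contribute at most
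$$\sum_tw_t\beta^2\|a_t\|_{\mathbf P}^4\le2\beta^2\tau^2M^2dL\le1$$
to $\Xi$. With Lemmas 2 and 3, the run is regular through this step.

*Progress.* Consider a transfer of cost $\rho$ on pair $i$. Its vector satisfies $\|x\|^2_{\mathbf P}=G^2\rho$ and $x^\top(\theta^{i+1}-\theta^i)>G^2\rho$. It changes $\sum_j2^j\|\theta^j-\theta_\star\|^2_{\mathbf W_j}$ by
$$2^i\Big(-2x^\top(\theta^{i+1}-\theta^i)+\|x\|^2_{\mathbf W_i^{-1}}+\tfrac12\|x\|^2_{\mathbf W_{i+1}^{-1}}\Big)\le-2^iG^2\rho.$$
Hence $G^2\Phi\le\sum_j2^jD_j$, with all quantities evaluated after the present step.

*Balance.* Squared errors are nonnegative, so Lemma 7 gives $D_0\le33dL$. Adding the bounds of Lemma 6 with weights $2^j$,
$$G^2\Phi\le\sum_j2^jD_j\le144\,\Phi+67\cdot2^mL.$$
Since $G\ge15$, we get $\Phi<2^mL$.

The upper bounds just used for the terms $2^jD_j$ are nonnegative and total at most $211\cdot2^mL$. The terms themselves have a nonnegative sum. So $D_j\ge-211\cdot2^mL$ for every $j$. By Lemma 7, each squared error is at most $33dL+211\cdot2^mL\le\beta$. This proves (8).

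*Conclusion.* Since $\mathbf P^{-1}\preceq\mathbf W_j$ for all $j$, every call of Reconcile has $\|v\|\le2\sqrt\beta=32\sqrt{2^mL}$. By Lemma 4 it makes a transfer. Every transfer costs at least $2L$, so there are fewer than $2^{m-1}$ transfers and the agent never aborts. An alarm on pair $m-1$ would give $\Phi\ge2^{m-1}\cdot2L$, contradicting (8). ∎

### C.5 Proof of Proposition 2

On the event of Lemma 8, level $m$ undergoes no transfer. In any pass, with sums over the rounds fed to level $m$ so far,
$$\mathbf R^{-1}(\theta^m-\theta_\star)=\mathbf R^{-1}\mathbf W_m^{-1}\Big(-\frac{\theta_\star}{S^2}+\sum_ta_t\xi_t\Big)+X,\qquad X=\mathbf R^{-1}\mathbf W_m^{-1}\sum_ta_t\bar\varepsilon_t.$$
By Cauchy–Schwarz and $\mathbf P^{-1}\preceq\mathbf W_m$, the first vector has norm at most $\sqrt{1+\Xi}\le2$. Its value under $h$ is therefore at most $1$.

To bound $h(X)$, fix a transcript for level $m$ and a pass with calibrated $H$, and let only $U_m$ vary. For a unit vector $u$, we have $u^\top X=\sum_tf_t\bar\varepsilon_t$ with $f_t=u^\top\mathbf R^{-1}\mathbf W_m^{-1}a_t$. These coefficients satisfy
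$$\sum_tw_tf_t^2\le\|\mathbf R^{-\top}u\|^2_{\mathbf W_m^{-1}}\le1,$$
and $|f_t|\le\tau$ in fine logistic rounds. By (5),
$$\mathbb P(|u^\top X|>z)\le2e^{-z^2/8}.$$
This holds for all $z>0$ in the linear model, and for $z\le4/\tau$ in the logistic model.

In the logistic model, $X\mathbb 1\{\|X\|\le4/\tau\}$ satisfies the same bound for all $z$. It differs from $X$ with probability at most $2d\exp(-2/(d\tau^2))\le e^{-L}$. In both models, Lemma 11 thus gives $h(X)\le C\sqrt L$ except with probability $3e^{-L}$.

Apply Lemma 5(ii) to the indicator that this fails in some calibrated pass, divided by $3(T+2d)e^{-L}$. It follows that it is likely that, in every pass,
$$h\big(\mathbf R^{-1}(\theta^m-\theta_\star)\big)\le1+C\sqrt L\le\lambda,$$
provided $G$ is large enough. At Step 3 none of the $m$ checks has raised an alarm. The triangle inequality for $h$ completes the proof. ∎

## D REGRET BOUNDS

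### D.1 Proof of Theorems 1, 2 and 3

Work on the likely events above. It is also likely that every Gaussian vector drawn in Step 1 satisfies
$$|(a-\hat a)^\top\mathbf Rg_k|\le\sqrt\chi\,\|a-\hat a\|_{\mathbf P}\qquad\text{for all }a\in\mathcal A_t.$$
If $\log K\le d$, this is a union bound over the arms. Otherwise it follows from $\|g_k\|\le\sqrt d+\sqrt{2L}$. By the definitions of $s$ and $a_t$,
$$s+\Delta(\tilde a)\le1/T+\sigma\sqrt\chi\,\|\tilde a-\hat a\|_{\mathbf P}\le1/T+2\sigma\sqrt\chi\,\|a_t\|_{\mathbf P}.$$
From (2), $(a_{\star,t}-\hat a)^\top\theta_\star\le s$ and $(\hat a-\tilde a)^\top\theta_\star\le s+2\Delta(\tilde a)$. Hence
$$(a_{\star,t}-a_t)^\top\theta_\star\le2/T+4\sigma\sqrt\chi\,\|a_t\|_{\mathbf P}.\tag{9}$$

The weight $w_t$ and the label fine or coarse are determined before the sealing coin is tossed. We may therefore define them, and $X_t=\min\{1,w_t\|a_t\|^2_{\mathbf P}\}$, in all rounds. Apply (6) to $X_t\mathbb 1\{t\text{ sealed}\}$ and use Lemma 1. It is likely that
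$$\sum_{t=1}^TX_t\le CM^2dL/q.\tag{10}$$

*Linear model.* By (10), at most $CM^2dL/q$ rounds have $\|a_t\|_{\mathbf P}>1$, and each costs at most $2S$. By (9) and Cauchy–Schwarz, the other rounds cost at most $2+4\sigma\sqrt{\chi T\sum_tX_t}$. Since $\sigma=6GM^2\sqrt L$, the claim follows.

*Logistic model.* A coarse round has $X_t\ge w_{\rm c}\tau^2$. By (10) there are at most $C\kappa S^2M^4d^5L^5/q$ such rounds, and each costs at most $1$.

In a fine round, the right side of (9) is at most $2$ by the choice of $C_\tau$. Also $|a_t^\top(\theta^0-\theta_\star)|\le1$ by (8). So (3) gives $\dot\mu(a_{\star,t}^\top\theta_\star)\le e^3w_t$, and the regret of the round is at most
$$e^2\dot\mu(a_{\star,t}^\top\theta_\star)\,(a_{\star,t}-a_t)^\top\theta_\star\le\frac CT+C\sigma\sqrt{\chi\,\dot\mu(a_{\star,t}^\top\theta_\star)\,X_t}.$$
By Cauchy–Schwarz and (10), these terms sum to at most $C+CM^3L\sqr{}\!\!\sqrt{d\chi\Gamma_T/q}$. This proves Theorem 3. Theorems 1 and 2 are the case $q=1$. ∎

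### D.2 Proof of Theorem 4

We hide one long arm behind a ball, a classical device in oracle lower bounds for convex bodies (Brieden et al., 2001). The arm is aligned with the error of the estimate based on disclosed rewards.

Draw $Z\sim\mathcal N(0,\mathbf I)$ and put $\theta_\star=Z/(2\sqrt d)$. Write arms as $a=2\sqrt d\,x$, so that $r_{t+1}=x_t^\top Z+\varepsilon_t$. Let $\mathcal B=\{x:\|x\|\le b\}$, where $b^2=d/(1000T)$.

*A reference run.* First run the agent with arm-set $\mathcal B$ in every round. With sums over the rounds before $t$, define
$$\bar{\mathbf V}_t=\mathbf I+\sum xx^\top,\qquad\bar Z_t=\bar{\mathbf V}_t^{-1}\sum xr.$$
Define $\mathbf V_t$ and $Z_t$ in the same way from disclosed rounds only. Given the agent's information, $Z$ has law $\mathcal N(\bar Z_t,\bar{\mathbf V}_t^{-1})$. Put $\mathbf E_t=\sum(\mathbb 1\{\text{sealed}\}-q)xx^\top$.

With probability at least $3/4$, all of the following hold for all $t$:

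1. $\sqrt d/2\le\|Z\|\le2\sqrt d$.
2. $\|\bar Z_t\|\le\sqrt d/8$.
3. $\big\|\sum_{\rm sealed}x\varepsilon\big\|\le10\sqrt{qd}$, $\ \big\|\sum_{\rm disclosed}x\varepsilon\big\|\le10\sqrt d$, and $\|\mathbf E_t\|_F\le10\sqrt q$.
4. Every query $v$ of round $t$ satisfies $v^\top(Z-\bar Z_t)\le\|v\|\sqrt{2\log(20QT)}$.

Item 1 is Gaussian concentration, since $q'\le c$ makes $d$ large. Items 2 and 3 follow from Doob's inequality: the four processes are martingales with final second moments at most $d/1000$, $qd$, $d$ and $q$. Item 4 is a union bound, using $\bar{\mathbf V}_t\succeq\mathbf I$.

On this event, $\|Z-Z_t\|=\big\|\mathbf V_t^{-1}\big(Z-\sum_{\rm disclosed}x\varepsilon\big)\big\|\le12\sqrt d$. Moreover,
$$\bar{\mathbf V}_t(\bar Z_t-Z_t)=\sum_{\rm sealed}x\varepsilon+\big(q(\bar{\mathbf V}_t-\mathbf I)+\mathbf E_t\big)(Z-Z_t),$$
so $\|\bar Z_t-Z_t\|\le142\sqrt{qd}$. Set
$$\ell=142\sqrt{qd}+\sqrt{2\log(20QT)}\le C\sqrt{q'd}\le\sqrt d/32,$$
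where the last step holds for small $c$. Then every query satisfies $v^\top(Z-Z_t)\le\ell\|v\|$, and $\|Z_t\|\le\sqrt d/4$.

*The environment.* In round $t$, offer $\mathcal B$ together with
$$x_t^\star=b(Z-Z_t)/\ell,$$
omitting $x_t^\star$ if the corresponding arm has norm above $1$. The oracle answers as it does for $\mathcal B$ unless $x_t^\star$ is strictly better. This environment is $q$-sealed.

Couple this run with the reference run by using the same randomness. On the event above, $T\ge d^3$ ensures that $x_t^\star$ is always offered. Every query satisfies $v^\top x_t^\star\le b\|v\|$, so by induction the two runs coincide and the agent plays in $\mathcal B$. Its mean reward is at most $2b\sqrt d\le bd/(16\ell)$, whereas
$$Z^\top x_t^\star\ge\frac b\ell\,\|Z\|\big(\|Z\|-\|Z_t\|\big)\ge\frac{bd}{8\ell}.$$
The regret is thus at least $Tbd/(16\ell)\ge c\,d\sqrt{T/q'}$.

The event has probability at least $3/4$ and implies $\|\theta_\star\|\le1$. Since regret is nonnegative, some fixed admissible $\theta_\star$ satisfies the claim. ∎

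## E COMPUTATIONAL COSTS

**Lemma 9 (Projection).** There is a deterministic procedure that, given $z$ and an integer $\rho\ge1$, returns a point $u'\in H$. If $H$ is calibrated, it makes $O(\rho\log(2+\rho+\|z\|))$ oracle calls and ensures
$$\|z-\rho u'\|^2\le\min_{u\in H}\|z-\rho u\|^2+6\rho.$$

*Proof.* Run $\rho$ Frank–Wolfe iterations from $0$, with step sizes $\gamma_n=2/(n+2)$ for $n\ge0$ (see Jaggi, 2013). At an iterate $u'$ we must maximize the inner product with $y=z-\rho u'$ over $H$. Bisection on $[0,\|y\|]$ with (1) does this to additive accuracy $1$ in $O(\log(2+\|y\|))$ calls.

A calibrated $H$ has diameter at most $1$. The suboptimality $\epsilon_n$ therefore satisfies
$$\epsilon_{n+1}\le(1-\gamma_n)\epsilon_n+2\rho\gamma_n+\rho^2\gamma_n^2.$$
By induction, $\epsilon_n\le2\rho+4\rho^2/(n+2)$ for $n\ge1$. Take $n=\rho$. ∎

*Proof of Proposition 1.* Each of the at most $T+2d$ passes uses $O(L)$ oracle calls and $O(Ld^2)$ operations. Feeding a level changes $\mathbf W_i^{-1}$ and $\mathbf P$ by rank one, so these matrices and $\mathbf R$ are updated in $O(d^2)$ operations per level.

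By Lemma 8, all calls of Reconcile together use at most $2\Phi\le4dL$ Frank–Wolfe iterations. It is likely that every $\|\zeta_k\|\le\sqrt d+\sqrt{2L}$. Each iteration then takes $O(L)$ calls and $O(Ld^2)$ operations.

A projection $\Pi_{\mathbf U}$ is needed once per coarse round, and these rounds were counted in Appendix D.1. Between rounds the agent stores only the $M$ levels, $\mathbf R$, the pair $(\phi,\mathbf U)$ and a counter. ∎

## F AUXILIARY RESULTS

Below, $H\subset\mathbb R^d$ is compact, symmetric and convex, $h$ is its support function, and $g\sim\mathcal N(0,\mathbf I)$ has density $\varphi$.

**Lemma 10 (Vitale, 1996).** For every $\rho>0$,
$$\int\sup_{u\in H}\varphi(z-\rho u)\,dz=\mathbb E\exp\Big(\sup_{u\in H}\big[\rho u^\top g-\tfrac12\rho^2\|u\|^2\big]\Big)\le\exp\big(\rho\,\mathbb E\,h(g)\big).$$
The interpretation of this integral as a coding cost is developed by Mourtada (2023).

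**Lemma 11 (Talagrand's comparison inequality; Vershynin, 2018, Section 8.6).** Let $H$ lie in the unit ball. Let $X$ satisfy $\mathbb P(|u^\top X|>z)\le2e^{-z^2/8}$ for all unit vectors $u$ and all $z>0$. Then for every $z>0$, with probability at least $1-2e^{-z^2}$,
$$h(X)\le C\big(\mathbb E\,h(g)+z\big).$$
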